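# Normal Margins of Nonparametric DAGs with Latent and Selection Variables: Parameters, Dimension and Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let G be a directed acyclic graph with latent and selection variables, whose mechanisms are arbitrary measurable functions. We ask which nonsingular normal distributions G can produce over its observed variables. We construct a mixed graph G\* whose linear model contains every such distribution, and every nonsingular normal limit, in total variation, of distributions produced by G. Conversely, every member of this linear model whose error covariance matrix is strictly diagonally dominant after rescaling is such a limit, whatever its regression coefficients. If there are no selection variables, it is produced exactly. This determines the equality constraints and the dimension of the normal model of G (taken up to these limits when there is selection). It also justifies a BIC score on the diagonally dominant region. Examples show that neither restriction in the converse can be dropped in general.

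## 1) Introduction

A causal hypothesis is often a directed acyclic graph (DAG) in which some variables are unmeasured and others determine which units are sampled. To score such a hypothesis on normal data, one needs to know which covariance matrices it allows and how many parameters they have.

There are two customary answers. The first assumes that all mechanisms, including the hidden ones, are linear. This imposes constraints, such as the overidentifying restrictions on instruments, that do not follow from the graph. The second, due to Richardson and Spirtes (1999, 2002), replaces the DAG by a mixed ancestral graph (MAG). A linear MAG model is a curved exponential family with a simple parameter count, but it retains only the conditional independence constraints of the DAG.

Here we ask what follows from the DAG and the normality of the observed variables alone. Our main result is that the equality constraints are exactly those of the linear model of a graph G\*, which can be computed from G in polynomial time. When there are no selection variables, G generates every member of an explicit open subset of that model: the regression coefficients are arbitrary, and the error covariance matrix is diagonally dominant after rescaling. When there are selection variables, both statements hold for limits in total variation of generated distributions. We do not describe the remaining inequality constraints in general.

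Without selection variables, G\* is the maximal arid projection of Shpitser, Evans and Richardson (2018). They showed that its linear model is the set of normal distributions obeying the nested Markov property (Tian and Pearl 2002, Richardson *et al.* 2023). That is an outer bound on what the DAG can generate. Our contributions are the converse and the extension of both directions to selection.

The closest converse is due to Evans (2018), who showed that the nested constraints are the only equality constraints for finite state spaces without selection. That result does not transfer to normal variables. Discretization destroys conditional independence, and a finite-dimensional family may meet a nonparametric model in a set of unexpectedly low dimension. Evans (2021) showed that a single pair of vertices adjacent in the arid projection can be made dependent while all other variables stay independent. Gunsilius (2021) proved the conjecture of Pearl (1995) that the instrumental variable graph is untestable when the treatment is continuous. Fox, Käufl and Drton (2015) studied when a linear mixed graph model arises from hidden normal variables, and raised the question of hidden variables that are not normal. For non-independence constraints under selection, see Lauritzen (1999) and Carey *et al.* (2025).

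We begin by defining G\* and stating the main theorem. We then prove the outer bound and the converse, compute the dimension, and derive the score. Examples come last.

## 2) DAGs and the Distributions They Generate

Let the vertices of a DAG G be partitioned into observed, selection and latent variables **O**, **S** and **L**. Observed variables are real, selection variables are binary, and latent variables take values in arbitrary standard Borel spaces. A **model** for G makes each variable a measurable function of its parents and its own noise variable. The noise variables are independent and uniform on [0,1].

G **generates** P if, in some model, the event **S** = **1** has positive probability and P is the distribution of $X_{\mathbf O}$ given that event. G **approximates** P if P is a limit in total variation of distributions that G generates. Let Gen(G) and App(G) be the sets of positive definite $\Sigma$ for which G generates, or respectively approximates, $\mathcal N(0,\Sigma)$. Nonzero means can be obtained by translation, so we ignore them.

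We may delete all edges out of **S**, since substituting 1 for a selection variable in the equations of its children does not change the selected distribution.

Let A be the set of ancestors of **S**, including **S**. The **u-vertices** are $U=\mathbf O\cap A$, and $N=\mathbf O\setminus U$. Two vertices of A are **morally adjacent** if they are adjacent or have a common child in A. A **cluster** is a connected component $\kappa$ of $\mathbf L\cap A$ under moral adjacency. Its **boundary** $\partial\kappa$ is the set of u-vertices morally adjacent to a member of $\kappa$.

Form a DAG G′ by deleting **S** and all edges within A, merging each cluster $\kappa$ into one latent vertex, and giving that vertex the parents $\partial\kappa$. Call a directed path in G′ **hidden** if its interior vertices are latent. For $v\in N$, let $e_v$ list the noise variables of $v$ and of the latent vertices of G′ that have a hidden path to $v$.

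The **projection** H is the graph on **O** with $a\to v$ when there is a hidden path from $a$ to $v$, and $u\leftrightarrow v$ when $e_u$ and $e_v$ overlap. From now on, pa denotes parents in H. We fix a topological order of H in which U comes first.

An **H-system** consists of a vector $X_U$ with any distribution, independent of the noise variables, together with equations

$$X_v=f_v(X_{\mathrm{pa}(v)},e_v),\qquad v\in N .$$

If **S** is empty, every H-system comes from a model for G: let each latent variable record its parents and its noise.

**Lemma 1:** If G generates P, then P is the distribution of an H-system. If G approximates P, and $i,j\in U$ are neither morally adjacent nor in a common boundary, then $X_i$ and $X_j$ are independent given $X_{U\setminus\{i,j\}}$ under P.

Proof. Apply the moral graph form of the global Markov property (Lauritzen *et al.* 1990) to A. Given **S** = **1** and $X_{\partial\kappa}$, the cluster $\kappa$ is independent of the rest of A. So we can draw $X_U$, then each cluster from its boundary, and then the vertices outside A from their own equations. Eliminating the latent variables gives an H-system.

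The same Markov property gives the stated independence when P is generated. Conditional independence survives limits in total variation. Indeed, it says that for each bounded $f$, the least mean squared error in predicting $f(X_i)$ from the conditioning variables does not fall when $X_j$ is added. Both least errors are continuous in total variation. ∴

The **cells of level r** are $(-\infty,-r)$, $[r,\infty)$, and the dyadic intervals of length $2^{-r}$ between them. An H-system is **finite** if each observed variable can be assigned a level so that:

- for $v\in N$, the cell of $X_v$ is a function of the cells of its parents and finitely many binary digits of $e_v$;
- each observed variable is placed within its cell by an independent draw from the standard normal distribution restricted to that cell.

**Lemma 2:** Let P have a density, let Q be the distribution of an H-system, and let $\delta>0$. Some finite H-system has a distribution Q′ with $\mathrm{TV}(Q',P)\le \mathrm{TV}(Q,P)+\delta$.

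Proof. For levels $r=(r_v)$, let $K_r$ be the operation that redraws each variable within its cell as above. By martingale convergence, $\mathrm{TV}(PK_r,P)\le\delta/2$ whenever all the levels are large enough.

Choose large levels in reverse topological order. Once $r_v$ is fixed, the cell of $X_v$ is a finitely valued function of $(X_{\mathrm{pa}(v)},e_v)$. For some $s$, it therefore agrees with a function of the level $s$ cells of the parents and $s$ digits of each noise variable, except with probability at most $\delta/(2|\mathbf O|)$. Require the parents of $v$ to have level at least $s$.

These functions define a finite system. Its cells all agree with those of the original system, except with probability at most $\delta/2$. Hence $\mathrm{TV}(Q',QK_r)\le\delta/2$. Finally, $\mathrm{TV}(QK_r,PK_r)\le\mathrm{TV}(Q,P)$. ∴

## 3) Definition of the Arid Graph

The **districts** of $C\subseteq N$ are the components of the bidirected part of H restricted to C. For $T\subseteq C$, call C a **T-funnel** if it is a single district and each of its vertices has a directed path within C to T, possibly of length zero. A union of $\{v\}$-funnels is a $\{v\}$-funnel, so there is a largest one, $F(v)$.

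A set is **reachable** if it can be obtained from N by repeated use of two operations: deleting a vertex that has no child in the current set, and passing to a union of districts of the current set.

**Lemma 3:**

1. A reachable set containing T contains every T-funnel.
2. $F(v)$ is reachable.
3. If there is no $\{u,v\}$-funnel, then $u$ and $v$ lie in different districts of some reachable set.

Proof. A vertex of a T-funnel that is not in T has a child in the funnel. Also, a funnel lies within one district of any set containing it. So an operation that retains T retains the funnel, which proves (1).

Now start from N and shrink the set for as long as this is possible without losing a member of T. In the final set, every childless vertex is in T and every district meets T. If there is one district, the set is a T-funnel, and by (1) it is the largest. Taking $T=\{v\}$ gives (2), and taking $T=\{u,v\}$ gives (3). ∴

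This proof also shows that the following algorithm runs in polynomial time.

**Algorithm Form-Arid**

Input: a DAG G(**O**,**S**,**L**). Output: the **arid graph** G\* on **O**.

1. For $i,j\in U$, add $i - j$ if they are morally adjacent or lie in a common boundary.
2. For $v\in N$, add $a\to v$ for each $a$ in $\mathrm{pa}^*(v)=\bigcup_{b\in F(v)}\mathrm{pa}(b)$.
3. For $u,v\in N$, add $u\leftrightarrow v$ if there is a $\{u,v\}$-funnel, $u\notin F(v)$, and $v\notin F(u)$.

The directed edges respect our topological order, and $F(v)\setminus\{v\}\subseteq \mathrm{pa}^*(v)$. No pair receives two edges. For if $u\in\mathrm{pa}^*(v)$ and C is a $\{u,v\}$-funnel, then $C\cup F(v)$ is a $\{v\}$-funnel, so $u\in F(v)$.

## 4) Parameterizing the Arid Graph

We parameterize G\* as Richardson and Spirtes parameterize a MAG.

- $X_U\sim\mathcal N(0,\Lambda^{-1})$, where $\Lambda$ is positive definite and its off-diagonal entries vanish outside the undirected edges.
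- For $v\in N$, $X_v=\sum_{a\in \mathrm{pa}^*(v)}B_{va}X_a+\varepsilon_v$.
- $\varepsilon_N\sim\mathcal N(0,\Omega)$ independently of $X_U$, where $\Omega$ is positive definite and its off-diagonal entries vanish outside the bidirected edges.

Let Lin(G\*) be the resulting set of covariance matrices. Call $\Omega$ **dominant** if there are positive weights $s_v$ with

$$\sum_{u\ne v}|\Omega_{uv}|\,s_u<\Omega_{vv}\,s_v\quad\text{for all }v .$$

Let Lin₀(G\*) be the part of Lin(G\*) for which $\Omega$ is dominant. It places no further restriction on $\Lambda$ or B.

**Theorem 1:** For every DAG G(**O**,**S**,**L**),

$$\mathrm{Lin}_0(G^*)\subseteq \mathrm{App}(G)\subseteq \mathrm{Lin}(G^*).$$

If **S** is empty, then also $\mathrm{Lin}_0(G^*)\subseteq \mathrm{Gen}(G)$.

The proof occupies sections 5 to 7.

**Corollary 1:** If the bidirected edges of G\* form a forest, then App(G) = Lin(G\*). If in addition **S** is empty, then Gen(G) = Lin(G\*).

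Proof. On a forest, changing the signs of variables makes all off-diagonal entries of $\Omega$ nonpositive. A positive definite matrix of this form has a nonnegative inverse, so $s=\Omega^{-1}\mathbf 1$ shows that it is dominant. ∴

## 5) The Outer Bound

**Theorem 2:** $\mathrm{App}(G)\subseteq\mathrm{Lin}(G^*)$.

Proof. Let $\Sigma\in\mathrm{App}(G)$. By Lemma 1, $\Lambda=(\Sigma_{UU})^{-1}$ has the required zeros. By Lemmas 1 and 2, $\mathcal N(0,\Sigma)$ is a limit of finite H-systems. Replacing each variable by a standard normal draw with vanishing probability, we may assume that the density of $X_U$ and the conditional densities $p_v(x_v\mid x_{\mathrm{pa}(v)},e_v)$ are positive.

For such a system and $C\subseteq N$, put

$$q_C(x)=E\prod_{v\in C}p_v(x_v\mid x_{\mathrm{pa}(v)},e_v),$$

where the expectation is over the noise. These are the factors of Tian and Pearl (2002). They have three properties.

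(Q1) $q_C$ is a probability density in $x_C$ and involves only the variables in C and their parents. The function $q_N$ is the conditional density of $X_N$ given $X_U$.

(Q2) If $w\in C$ has no child in C, then $q_{C\setminus w}=\int q_C\,dx_w$.

(Q3) If D is a union of districts of C, then $q_C=q_D\,q_{C\setminus D}$, because the two sets share no noise.

Applying (Q3) to the initial segments $C_{\le v}$ and $C_{<v}$ of C gives

$$q_D=\prod_{v\in D} q_{C_{\le v}}\big/q_{C_{<v}}. \tag{1}$$

Write $\phi_\Gamma$ for the density of $\mathcal N(0,\Gamma)$. A **normal kernel** on C is a nonsingular normal density in $x_C$ with constant covariance and with mean linear in $x_{\mathbf O\setminus C}$. The operations (Q2) and (1) take normal kernels to normal kernels.

Along our sequence of systems, $q_N$ converges to a normal kernel, in measure with respect to the standard normal distribution on $\mathbb R^{\mathbf O}$. Products and ratios with positive limits preserve this convergence. So does (Q2): pass to a subsequence converging almost everywhere, and apply Scheffé's lemma for almost every $x_{\mathbf O\setminus C}$. Hence $q_C$ converges to a normal kernel for every reachable C.

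From now on $q_C$ denotes the limit. The limits satisfy (Q1)–(Q3) almost everywhere, and hence everywhere by continuity.

Since $F(v)$ is reachable, we can define a row $B_v$ and a variance $\omega_v$ by

$$q_{F(v)}\big/q_{F(v)\setminus v}=\phi_{\omega_v}(\varepsilon_v),\qquad \varepsilon_v=x_v-B_vx. \tag{2}$$

By (Q1), $B_v$ is supported on $\mathrm{pa}^*(v)$. For fixed $x_{\mathbf O\setminus C}$, the map $x_C\mapsto\varepsilon_C$ is triangular with unit diagonal. So for reachable C there are unique matrices $\Gamma_C$ and $T_C$ with

$$q_C(x)=\phi_{\Gamma_C}(\varepsilon_C-T_Cx_{\mathbf O\setminus C}).$$

Suppose $w\in C$ has no child in C. By Lemma 3, $F(v)\subseteq C$ for all $v\in C$, so $\varepsilon_{C\setminus w}$ does not involve $x_w$. Integrating over $x_w$ therefore just marginalizes out $\varepsilon_w$.

We show that $T_C=0$ by induction on $|C|$. There are three cases.

- If C has more than one district, apply (Q3).
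- If C has two childless vertices $u$ and $v$, then every row of $T_C$ vanishes by the hypothesis for $C\setminus u$ or for $C\setminus v$.
- Otherwise C is a $\{v\}$-funnel for its only childless vertex $v$. Then $C=F(v)$ by Lemma 3, and (2) applies.

Put $\Omega=\Gamma_N$. Since $T_N=0$, the vector $\varepsilon_N$ has distribution $\mathcal N(0,\Omega)$ and is independent of $X_U$. Each of the two operations replaces $\Gamma_C$ by a principal submatrix, so $\Gamma_C=\Omega_{CC}$ for all reachable C.

If there is no $\{u,v\}$-funnel, Lemma 3 and (Q3) give $\Omega_{uv}=0$. If $u\in F(v)\setminus v$, then (2) gives $\Omega_{uv}=0$. Thus $\Omega$ has the required zeros. ∴

## 6) Generating the Linear Model

G\* may have edges that H lacks. We will supply them by passing information through the binary digits of the observed variables. The difficulty is to do this without altering their joint distribution at all.

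**Theorem 3:** For each bidirected edge $\{u,v\}$ of G\*, let $(\eta_{uv},\eta_{vu})$ have a continuous positive density on $\mathbb R^2$. Let $\xi_v$, $v\in N$, be standard normal. Assume that these pairs, the $\xi_v$ and $X_U$ are mutually independent. Let

$$X_v=h_v\big(X_{\mathrm{pa}^*(v)},(\eta_{vu})_u\big)+\sigma_v\xi_v,\qquad v\in N, \tag{3}$$

with $h_v$ measurable and $\sigma_v>0$. Then the distribution of X is the distribution of an H-system.

We need two lemmas.

### a) Correlated errors from noisy signs

A **link** of strength $\rho\in(0,1)$ is a pair of uniform random signs with correlation $\rho$.

**Lemma 4:** Let $f$ be a continuous positive density on $\mathbb R^2$. There is a sequence of independent links, of suitable strengths, from which a pair with density $f$ can be computed as follows. The first coordinate uses only the first sign of each link, the second uses only the second signs, and each may use independent private noise.

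Proof. List all pairs of bounded dyadic intervals as $(I_n,J_n)$, $n\ge1$. We first write $f$ as a mixture of the uniform densities on $I_n\times J_n$ with weights $c_n$ that are all positive. This is a variant of the dyadic decomposition of Li and El Gamal (2017).

Subtract $\sum_n a_n1_{I_n\times J_n}$ from $f$, where $a_n=2^{-n-1}\min(1,\inf_{I_n\times J_n}f)$. The remainder is positive and is continuous off the dyadic lines. Its infima over dyadic squares of side $2^{-j}$ increase to it almost everywhere. So it is a nonnegative combination of indicators of dyadic squares, which gives the mixture.

It remains to produce the pair $(I_n,J_n)$ with probability exactly $c_n$. Put

$$r_n=\max\big(\min\{m:I_m=I_n\},\ \min\{m:J_m=J_n\}\big)\le n .$$

Only finitely many $n$ have $r_n\le m$, so $\delta_m=2^{-m-1}\min\{c_n:r_n\le m\}$ is positive. Moreover $\sum_{m\ge r_n}\delta_m\le c_n/2$. Using sufficiently strong links as binary digits, form independent pairs $(Y_m,Y'_m)$ of uniform variables on [0,1] with $P(Y_m\ne Y'_m)\le\delta_m$.

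Let $\mathcal K$ be the set of probability vectors $\pi$ with $|\pi_n-c_n|\le c_n/2$ for all $n$. It is convex and compact in $\ell^1$. For $\pi\in\mathcal K$, put

$$t_m=\frac{\pi_m}{\pi_1+\dots+\pi_m},\qquad \tau=\max\{m:Y_m\le t_m\},\qquad \tau'=\max\{m:Y'_m\le t_m\}.$$

These maxima exist almost surely, since $t_1=1$ and $t_m\le3c_m/c_1$. The product $t_n\prod_{m>n}(1-t_m)$ telescopes, giving $P(\tau=n)=\pi_n$.

Let $\Psi(\pi)_n$ be the probability that $(I_\tau,J_{\tau'})=(I_n,J_n)$. The map $\Psi$ is continuous in $\ell^1$, because $\pi\mapsto(t_m)$ is continuous in $\ell^1$ by dominated convergence.

Suppose $Y_m=Y'_m$ for all $m\ge r_n$. If $\tau=n$, then $\tau'=n$. Conversely, if $(I_\tau,J_{\tau'})=(I_n,J_n)$, then $\max(\tau,\tau')\ge r_n$, so $\tau=\tau'$ and both equal $n$. It follows that $|\Psi(\pi)_n-\pi_n|\le c_n/2$.

Hence $\pi\mapsto c+\pi-\Psi(\pi)$ maps $\mathcal K$ continuously into itself. By Schauder's theorem it has a fixed point, and there $\Psi(\pi)=c$. ∴

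### b) Hiding signs in digits

The digits of a normal variable are not quite uniform, so a uniform sign cannot simply be written into one of them. The next lemma makes the resulting bias appear with opposite signs in two groups of digits, so that it can later be cancelled.

**Lemma 5:** Fix $m$, a set $I\subseteq\{1,\dots,m\}$, and $\theta\in(0,1)$. Let $d\in\{\pm1\}^m$ have a distribution $p$ sufficiently close to uniform. Then there are a function $t(d)$ and a conditional distribution $\lambda_p(M\mid d)$ on $\{\pm1\}^m$, both continuous in $p$, such that M is marginally uniform and

$$E(M_kd_k\mid d)=\begin{cases}1-\theta+t(d)/(1-\theta)^2,&k\in I,\\ -t(d)/\theta^2,&k\notin I.\end{cases} \tag{4}$$

Proof. The matrix $(E_p\,d_jd_k)$ is near the identity. So there is a unique linear form $t(d)$ for which $E_p(d_kt)$ equals $-(1-\theta)^3E_pd_k$ when $k\in I$, and equals 0 otherwise. Let $s_k(d)$ be $d_k$ times the right side of (4). Then $E_ps_k=0$ for every $k$. Put

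$$\lambda^0(M\mid d)=\prod_k\frac{1+M_ks_k(d)}2,\qquad \mu(M)=\sum_dp(d)\lambda^0(M\mid d),$$

$$\lambda_p(M\mid d)=\lambda^0(M\mid d)+2^{-m}-\mu(M).$$

When $p$ is uniform, $t=0$, $\lambda^0$ is strictly positive, and $\mu$ is uniform. So $\lambda_p$ is positive for nearby $p$. The correction $2^{-m}-\mu$ makes the marginal of M uniform. It has total mass zero and first moments zero, so it preserves (4). ∴

### c) Proof of Theorem 3

By Lemma 4, the system (3) can be rewritten as follows. Each bidirected edge of G\* carries countably many independent links. Each $X_a$ is drawn from $\mathcal N(\mu_a(z_a),\sigma_a^2)$, where $z_a$ consists of $X_{\mathrm{pa}^*(a)}$, the signs at $a$'s ends of its links, and private noise. Call this the **target process**. We construct an H-system that imitates it.

*Step 1: shares.* Let C be a funnel, and choose a spanning tree of its bidirected edges in H. Give each tree edge an independent uniform sign, taken from noise common to its ends. The **share** of a vertex is the product of the signs on its edges. The shares have product 1, and any $|C|-1$ of them are independent and uniform.

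The same construction works for sequences of bits under addition modulo 2. A uniform noise variable splits into countably many independent ones, so countably many independent sets of shares are available. This parity device appears in Chaum (1988) and, for DAGs, in Evans (2021).

In a T-funnel, call the vertices outside T **relays**. Choose for each relay $p$ one child $a$ in the funnel, and write $p\Rightarrow a$. These arrows lead from every relay to T.

*Step 2: links.* Consider a link of strength $\rho$ between $u$ and $v$, where $u$ precedes $v$. Choose a $\{u,v\}$-funnel C, with relay set R. Note that $v$ is the last vertex of C. If R is empty, $u$ and $v$ take the link from their common noise. Otherwise define $\theta$ by $(1-\theta)^{3|R|}=\rho$.

The link will use one **channel** for each $k\in\{0,1\}^R$, with weight

$$w(k)=\prod_{a\in R}\theta^{k_a}(1-\theta)^{1-k_a}.$$

Assign to the link a block of $2^{|R|}$ odd positions in the binary expansion of the fractional part of a real number. Write $d^k(x)\in\{\pm1\}$ for the digit of $x$ belonging to channel $k$.

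The blocks of the countably many links are disjoint and follow one another. We place each block so far out that Lemma 5 applies, with that link's $\theta$, to its conditional distribution given the earlier odd digits. This can be done simultaneously for all distributions $\mathcal N(\mu,\sigma_a^2)$. The reason is that the logarithm of the density of the fractional part is Lipschitz, with a constant that does not depend on $\mu$.

For each channel take fresh shares $K_a^k$. Each $a\in C$ computes

$$M_a^k=K_a^k\prod_{p\Rightarrow a}d^k(X_p).$$

Multiplying over C gives

$$M_v^k=M_u^k\prod_{a\in R}M_a^k\,d^k(X_a). \tag{5}$$

The vertices $u$ and $v$ choose channels $k$ and $k'$ independently according to $w$. They use $M_u^k$ and $M_v^{k'}$ as their ends of the link.

For a vertex $a$ and a value $z$ of $z_a$, define a joint distribution $\Pi_{a,z}$ of $(X,M)$, where M has one block for each link that $a$ relays. First draw $X\sim\mathcal N(\mu_a(z),\sigma_a^2)$. Given X, draw the blocks of M independently from $\lambda_p(\cdot\mid d(X))$. Here $I=\{k:k_a=0\}$, and $p$ is the conditional distribution of the block $d(X)$ given the earlier odd digits. This distribution has two properties.

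(P1) The signs in M are independent and uniform. Given the earlier odd digits and the earlier blocks of M, the current block of digits still has distribution $p$. So the current block of M is uniform.

(P2) Given M, the sequence of even digits of X has a density with respect to the uniform distribution on sequences. This holds given the odd digits, and M depends on X only through them.

We will arrange that $a$ draws $X_a$ from $\Pi_{a,z_a}(\cdot\mid M=M_a)$, where $M_a$ collects the signs that $a$ computed as a relay.

*Step 3: directed edges.* Vertex $a$ makes this draw by forming a sequence of **candidates** for its even digits, selecting one of them, with index $i_a^*$, and then drawing the rest of $X_a$ conditionally.

If the candidates are independent and uniform, then by (P2) the selected one can be given exactly the required distribution. To do so, write that distribution as a countable mixture of distributions with bounded densities, choose a component, and use rejection sampling. Rejection sampling is used to hide messages in a related way by Hopper, Langford and von Ahn (2002). Here the recipient does not know which candidates were selected, so we run a separate transmission for each possibility.

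Fix $v$, and let $R=F(v)\setminus v$ be nonempty. We work in the group $(\{0,1\}^{\mathbb N})^{F(v)}$, which has one slot for each vertex of $F(v)$. For $a\in R$, let $m_a$ contain a Borel encoding of $X_{\mathrm{pa}(a)}$ in slot $a$, and zero elsewhere. For every $\mathbf i\in\mathbb N^R$, take fresh shares $K^{\mathbf i}_a$, $a\in F(v)$, in this group.

The $j$th candidate of $a\in R$ contains an array indexed by $\mathbf i_{-a}\in\mathbb N^{R\setminus a}$. Its entries are

$$K_a^{\mathbf i}+m_a+\sum_{p\Rightarrow a}W_p(\mathbf i_{-p}),\qquad\text{where } i_a=j .$$

Here $W_p$ is the array in the candidate selected by $p$, which $a$ reads from the even digits of $X_p$. A complete candidate consists of these arrays for all $v$ with $a\in F(v)\setminus v$, together with infinitely many private uniform bits, arranged in fixed positions.

For every $\mathbf i$, vertex $v$ computes

$$Z^{\mathbf i}=K_v^{\mathbf i}+\sum_{p\Rightarrow v}W_p(\mathbf i_{-p}).$$

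At the vector $\mathbf i^*$ of selected indices the shares cancel, so $Z^{\mathbf i^*}=\sum_{a\in R}m_a$. Slot $v$ of this sum is zero.

Now fix $\mathbf i\ne\mathbf j$, and choose $a$ with $i_a\ne j_a$. On the event $\mathbf i^*=\mathbf j$, slot $v$ of $Z^{\mathbf i}$ equals slot $v$ of a fixed finite sum of relays' shares. The share $K_a^{\mathbf i}$ occurs in that sum exactly once, through $K_v^{\mathbf i}$, because it enters no selected array. The fixed sum is therefore uniform, and its slot $v$ is nonzero almost surely.

There are only countably many pairs $(\mathbf i,\mathbf j)$. So almost surely $\mathbf i^*$ is the only index at which slot $v$ vanishes. Thus $v$ identifies it and recovers $X_{\mathrm{pa}^*(v)}$.

*Step 4: the distribution.* Each vertex has used only its parents in H and its noise $e_a$. All the conditional distributions involved can be chosen measurably, since the spaces are standard Borel. So we have defined an H-system.

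Run it in topological order. In any set of shares, those of the vertices other than the last are independent and uniform. Hence at $a$'s turn, the relay signs $M_a$ and the candidates are independent and uniform, given $z_a$ and everything computed earlier. By (P1) and Step 3, the pair $(X_a,M_a)$ then has conditional distribution $\Pi_{a,z_a}$. By induction, $z_a$ contains the correct value of $X_{\mathrm{pa}^*(a)}$.

Consequently the variables X and M have the same distribution as in the following process. At $a$'s turn:

1. For each link of which $a$ is the first end, its channel signs are drawn uniformly.
2. For each link of which $a$ is the last end, its channel signs are computed from (5).
3. Channels are chosen, $z_a$ is formed, and $X_a$ is drawn from $\mathcal N(\mu_a(z_a),\sigma_a^2)$.
4. The blocks of $M_a$ for the links that $a$ relays are drawn independently, given $X_a$ and $z_a$.

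In this process, the block that a relay draws for a link is not used until the turn of the link's last end $v$. We may therefore postpone the draw until then. We may likewise postpone $u$'s choice of channel and the signs on its unused channels, since these are independent of the sign $b_u$ that $u$ uses.

At $v$'s turn, condition on everything drawn so far. If $k'\ne k$, then $v$'s sign $b_v$ has mean zero. So (4) and (5) give

$$E(b_v\mid\text{past})=b_u\sum_kw(k)^2\prod_{a\in R}E\big(M_a^kd^k(X_a)\mid\text{past}\big)=b_u\prod_{a\in R}\big((1-\theta)^3+t_a-t_a\big)=\rho\,b_u ,$$

where $t_a$ is the value of $t(d)$ at relay $a$. A sign's mean determines its distribution, and the postponed draws for different links are conditionally independent. So this is exactly the target process. ∴

### d) Consequences

Let $\Omega$ be dominant with weights $s_v$. For each bidirected edge, let $(\eta_{uv},\eta_{vu})$ be normal with mean zero and covariance matrix

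$$\begin{pmatrix}|\Omega_{uv}|s_v/s_u+\delta&\Omega_{uv}\\ \Omega_{uv}&|\Omega_{uv}|s_u/s_v+\delta\end{pmatrix}.$$

For small $\delta>0$, the number $\sigma_v^2=\Omega_{vv}-\sum_u\mathrm{var}(\eta_{vu})$ is positive for every $v$. The errors $\varepsilon_v=\sum_u\eta_{vu}+\sigma_v\xi_v$ have covariance matrix $\Omega$. By Theorem 3, every member of Lin₀(G\*) therefore comes from an H-system. This completes the proof of Theorem 1 when **S** is empty.

If there are no links, the construction needs only that each $X_a$ have a conditional density. This gives the following extension of the instrumental variable result of Gunsilius (2021) to all graphs, for distributions with densities.

**Corollary 2:** If **S** is empty, G generates every distribution that has a Lebesgue density factorizing according to the directed part of G\*.

## 7) Selection Variables

We now finish the proof of Theorem 1. Let $\Sigma\in\mathrm{Lin}_0(G^*)$ and $\delta>0$. By section 6 and Lemma 2, some finite H-system is within $\delta$ of $\mathcal N(0,\Sigma)$.

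Choose a large integer $b$, and then a large level $s$ that exceeds $b$ and the levels of that system. Let $\bar x_i$ be the left end of the level $s$ cell containing $x_i$. We can make these choices so that the density on $[-b,b)^U$ proportional to $\exp(-\bar x^{\mathsf T}\Lambda\bar x/2)$ is within $\delta$ of $\mathcal N(0,\Lambda^{-1})$. Give $X_U$ this density and keep the equations for N. The result is within $3\delta$ of $\mathcal N(0,\Sigma)$. We show that G generates it.

Let each u-vertex range over $[-b,b)$. Let each vertex of a cluster $\kappa$ range over a finite set of **records**. A record lists a level $s$ cell in $[-b,b)$ for each member of $\partial\kappa$, and values for those digits of $\kappa$'s noise variable that the finite system uses. Consider the following bounded factors:

- for morally adjacent members of a cluster, the indicator that their records agree;
- for a u-vertex $i$ morally adjacent to a latent vertex, the indicator that the record lists the cell of $x_i$ correctly;
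- the one-variable and two-variable factors of $\exp(-\bar x^{\mathsf T}\Lambda\bar x/2)$. If $i - j$ but the two are not morally adjacent, their factor is evaluated from one record in a cluster whose boundary contains both.

Each factor involves one vertex or two morally adjacent vertices. It can therefore be assigned to some $w\in A$ such that it depends only on $w$ and its parents in G. Let $\psi_w$ be the product of the factors assigned to $w$, scaled to be at most 1.

Each $w\in A\setminus\mathbf S$ proposes a uniformly distributed value and keeps it with probability $\psi_w$. Otherwise, or if a parent has failed, it takes a special failure value, which is $b+1$ for an observed variable. A selection variable $w$ is 0 if a parent has failed, and otherwise is 1 with probability $\psi_w$.

Every failure reaches a selection variable. So, given **S** = **1**, the density is proportional to the product of all the factors, and this event has positive probability. Thus $X_U$ has the required density. The vertices of each cluster hold one common record, which lists the correct cells and independent uniform digits.

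Finally, let the latent variables outside A record their parents and their noise. Each $v\in N$ then has all the inputs required by its equation in the finite system. ∴

## 8) Curved Exponential Families and the Dimensionality of DAGs

Without selection, the identifiability in the next theorem is known (Drton, Foygel and Sullivant 2011; Shpitser, Evans and Richardson 2018). The conclusions about App(G) and Gen(G) rest on Theorem 1. Let $d(G)$ be $|\mathbf O|$ plus the number of edges of G\*.

**Theorem 4:** Lin(G\*) is a curved exponential family of dimension $d(G)$, and is closed in the positive definite cone. App(G) contains a nonempty relatively open subset of it. A real analytic function on the cone vanishes on App(G) if and only if it vanishes on Lin(G\*). If **S** is empty, the last two statements also hold for Gen(G).

Proof. For any positive definite $\Sigma$, start with the conditional density of $X_N$ given $X_U$. Apply (Q2) and (1) along a fixed sequence of operations leading to $F(v)$, and read off a coefficient vector $\beta_v(\Sigma)$ from (2). This is a smooth function of $\Sigma$.

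Suppose $\Sigma$ has parameters $(\Lambda,B,\Omega)$. On reachable sets, the functions $\phi_{\Omega_{CC}}(\varepsilon_C)$ satisfy (Q2), as in section 5. They satisfy (Q3) because, by Lemma 3, no bidirected edge of G\* joins two districts of a reachable set. So they are the kernels that this procedure computes. No bidirected edge of G\* joins $v$ to another member of $F(v)$, and hence $\beta_v(\Sigma)=B_v$.

The matrices $\Lambda$ and $\Omega$ are smooth functions of $\Sigma$ and B. So the parameterization has a smooth left inverse defined on the whole cone, and is an embedding. The same formulas show that a positive definite limit of points of Lin(G\*) lies in Lin(G\*).

Dominance is an open condition, and the parameter space is connected. The remaining claims therefore follow from Theorem 1 and the identity theorem for analytic functions. ∴

Let M be the MAG of G. Conditional independence survives limits in total variation, so Theorem 4 shows that Lin(G\*) lies in the linear model of M. The parameter count of M exceeds $d(G)$ by the difference between the numbers of edges of M and G\*.

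## 9) The BIC Score of a DAG

For a sample of size $n$ with nonsingular sample covariance matrix, let $\hat\Sigma$ maximize the normal likelihood L over Lin(G\*). Define

$$\mathrm{BIC}(G)=-2\log L(\hat\Sigma)+d(G)\log n .$$

The likelihood factors into a covariance selection model for U and a recursive linear model for N. Since no pair has two edges, the iterative fitting method of Drton, Eichler and Richardson (2009) is available for the second factor.

**Corollary 3:** If $\hat\Sigma\in\mathrm{Lin}_0(G^*)$, then $\hat\Sigma$ maximizes the likelihood over App(G), and over Gen(G) when **S** is empty.

Suppose the data are independent draws from $\mathcal N(0,\Sigma_0)$ with $\Sigma_0\in\mathrm{Lin}_0(G^*)$. Then $\hat\Sigma\in\mathrm{Lin}_0(G^*)$ with probability tending to one. For any prior probability on App(G) that has a continuous positive density in $(\Lambda,B,\Omega)$ near $\Sigma_0$, minus twice the log marginal likelihood is $\mathrm{BIC}(G)+O_p(1)$.

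Proof. The first claim follows from Theorem 1. By Theorem 4, App(G) coincides near $\Sigma_0$ with a curved exponential family of dimension $d(G)$. The log likelihood is concave in $\Sigma^{-1}$, so with probability tending to one the likelihood ratio to $\Sigma_0$ is uniformly exponentially small outside any fixed neighborhood of $\Sigma_0$. This gives consistency of $\hat\Sigma$, and reduces the last claim to the Laplace approximation for curved exponential families (Haughton 1988). ∴

## 10) Examples

### a) Three parameter counts

In the table, each bidirected edge stands for a latent common cause and there is no selection. The second column counts the parameters of H read as a linear path diagram.

| Edges of H | Linear H | $d(G)$ | MAG |
|---|---|---|---|
| 1→2→3→4, 2↔4 | 8 | 8 | 9 |
| 1→3←2, 3→4, 3↔4 | 8 | 9 | 9 |
| 1→3, 2→4, 3↔2↔1↔4 | 9 | 10 | 10 |

In the first row, the MAG has one parameter too many.

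In the second, $F(4)=\{3,4\}$, so G\* has the edges 1→4 and 2→4. By Corollary 1, G generates every nonsingular normal distribution with $\sigma_{12}=0$.

In the third, the four vertices form a $\{3,4\}$-funnel, so G\* gains the edge 3↔4. Linear mechanisms give a set of covariance matrices of measure zero, whereas G generates a full neighborhood of the identity matrix.

### b) Dominance cannot be dropped

Suppose there is no selection and every edge of G comes from a latent root with two observed children. Then G\* = H, and App(G) is exactly the closure of Lin₀(G\*) in the positive definite cone. The argument is the covariance decomposition of Kela *et al.* (2020); see Drton and Yu (2010) for the linear case.

Merge latent variables that have the same children, and truncate the observed variables. Their covariance matrix is a nonnegative diagonal matrix plus, for each latent variable, the 2×2 covariance matrix of its children's conditional means given that variable. It therefore stays positive semidefinite when each off-diagonal entry is replaced by minus its absolute value.

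This property passes to limits in total variation, and then survives removal of the truncation. By the argument of Corollary 1, adding any positive multiple of the identity gives a dominant matrix. Conversely, App(G) is closed and contains Lin₀(G\*).

For example, three variables with a separate latent cause for each pair cannot all have correlations above 1/2.

### c) Limits are needed under selection

In the second row of the table, replace the latent common cause by $3\leftarrow L_1\to S\leftarrow L_2\to4$. The graph G\* is unchanged, so App(G) consists of all positive definite matrices with $\sigma_{12}=0$. However, every member of Gen(G) also satisfies $\sigma_{13}\sigma_{24}=\sigma_{14}\sigma_{23}$.

To see this, put $Z=(X_1,X_2)$ and $s=P(S=1)$. Since Z is independent of S, the selected distribution of $(X_3,X_4)$ given $Z=z$ is at most $1/s$ times the unselected one. In the unselected population, the distribution $k(\cdot\mid x)$ of $X_4$ given $X_3=x$ and $Z=z$ does not depend on $z$. The sets

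$$E_n=\{x:k((n,\infty)\mid x)>s/2\}$$

decrease to the empty set.

If the equation fails, the selected conditional means of $(X_3,X_4)$ range over the whole plane as $z$ varies. Avoiding a null set, choose $z_n$ so that the mean of $X_3$ tends to 0 and the mean of $X_4$ is at least $2n$. Given $z_n$ and $S=1$, the event $\{X_3\notin E_n,\ X_4>n\}$ then has probability tending to 1. But the comparison with the unselected distribution bounds this probability by 1/2, which is a contradiction.

## 11) References

Carey, R., Ansanelli, M. M., Wolfe, E. and Evans, R. J. (2025). Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.

Chaum, D. (1988). The dining cryptographers problem. Journal of Cryptology, 1, 65–75.

Drton, M., Eichler, M. and Richardson, T. S. (2009). Computing maximum likelihood estimates in recursive linear models with correlated errors. Journal of Machine Learning Research, 10, 2329–2348.

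Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. Annals of Statistics, 39, 865–886.

Drton, M. and Yu, J. (2010). On a parametrization of positive semidefinite matrices with zeros. SIAM Journal on Matrix Analysis and Applications, 31, 2665–2680.

Evans, R. J. (2018). Margins of discrete Bayesian networks. Annals of Statistics, 46, 2623–2656.

Evans, R. J. (2021). Dependency in DAG models with hidden variables. Proc. 37th Conference on Uncertainty in AI.

Fox, C. J., Käufl, A. and Drton, M. (2015). On the causal interpretation of acyclic mixed graphs under multivariate normality. Linear Algebra and its Applications, 473, 93–113.

Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. Biometrika, 108, 989–995.

Haughton, D. (1988). On the choice of a model to fit data from an exponential family. Annals of Statistics, 16, 342–355.

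Hopper, N., Langford, J. and von Ahn, L. (2002). Provably secure steganography. Proc. CRYPTO 2002.

Kela, A., von Prillwitz, K., Åberg, J., Chaves, R. and Gross, D. (2020). Semidefinite tests for latent causal structures. IEEE Transactions on Information Theory, 66, 339–349.

Lauritzen, S. L. (1999). Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. Networks, 20, 491–505.

Li, C. T. and El Gamal, A. (2017). Distributed simulation of continuous random variables. IEEE Transactions on Information Theory, 63, 6329–6343.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. Proc. 11th Conference on Uncertainty in AI.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. Annals of Statistics, 51, 334–361.

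Richardson, T. and Spirtes, P. (1999). Parameterizing and scoring mixed ancestral graphs. Technical Report CMU-PHIL-102, Carnegie Mellon University.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. Annals of Statistics, 30, 962–1030.

Shpitser, I., Evans, R. J. and Richardson, T. S. (2018). Acyclic linear SEMs obey the nested Markov property. Proc. 34th Conference on Uncertainty in AI.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. Proc. 18th Conference on Uncertainty in AI.
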